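# Degree recovery from a degree-corrected embedding: sharp limits for the random walk Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a node's degree can be read from its position in a random walk spectral embedding. We consider a sparse, balanced, well-conditioned degree-corrected stochastic block model with $K$ communities, average degree of order $\Delta$ and expected degrees at least $(K\log n)^4$. In coordinates computed from the embedding and its eigenvalues, a node lies at a rational point whose denominator is its degree, plus a small, asymptotically independent Gaussian error. If $K\le3$, or the block probabilities are generic, this reveals the degrees of nodes whose expected degree is much smaller than $(K\Delta)^{(K-1)/(K+1)}$. Recovery is exact with limiting probability $1/\zeta(K)$ for fixed $K$, and has error bounded in probability for growing $K$. The threshold and the constant are optimal among rules which use the node's own position and tolerate a perturbation much smaller than the Gaussian error. For generic models with weights bounded below, this gives a sharp transition at dimension $K\sim2\log\Delta/\log\log\Delta$. For fixed $K\geq 3$ and rational transition probabilities between communities, the threshold is $\Delta^{1/2}$.

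## 1 Introduction

A graph embedding is often meant to describe whom a node connects to, and to ignore how many connections it has. Under the degree-corrected stochastic block model [8], the usual way to arrange this is to normalise the rows of a spectral embedding [7, 12]. Modell and Rubin-Delanchy [11], building on [19], showed that the random walk Laplacian needs no such step. Its embedding estimates a position which does not involve the node's weight, and in this sense they describe it as completely corrected for degree. In their central limit theorem for sparse graphs, degree affects only the scale of the error, which leads them to a weighted Gaussian mixture model.

We ask how far these conclusions can be strengthened. If the Gaussian description were exact, one embedded point would give only a rough indication of degree, through its distance from the centre of its cluster. We show that the description fails at a scale which can be identified exactly, and that at this scale the embedding is arithmetic. After an affine change of coordinates, a node's position multiplied by its degree is close to a vector of integers, namely its numbers of neighbours in each community.

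Finding the degree is then a problem of simultaneous Diophantine approximation. Suppose there are $K$ balanced, well-conditioned communities, the average degree has order $\Delta=o(\sqrt{n/K})$, and expected degrees are at least $(K\log n)^4$. The critical expected degree is
$$t_*=(K\Delta)^{(K-1)/(K+1)}.$$
Well below $t_*$, a simple search recovers the degree. For fixed $K$ it does so exactly with limiting probability $1/\zeta(K)$, where $\zeta$ is the Riemann zeta function, and for growing $K$ its error is bounded in probability. For $K\geq4$ this assumes a generic model, in which block probabilities receive a small random perturbation and transition probabilities between distinct communities are $O(1/K)$. We prove that some genericity is necessary. We also prove that neither $t_*$ nor $1/\zeta(K)$ can be improved by a rule which uses the node's own position and tolerates a very small perturbation of it.

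For fixed $K$, the exposed nodes have vanishing weights. Once $K$ exceeds $2\log\Delta/\log\log\Delta$ by any fixed factor greater than one, typical nodes of a generic model are exposed too.

Limit theory for Laplacian embeddings has advanced considerably since [11]. There are now entrywise bounds under severe degree heterogeneity [9], and Gaussian limits for whole families of normalisations [6, 15]. These describe first-order fluctuations, which are much larger than the spacing of our lattice. The approximation of an eigenvector entry by an average over neighbours, and the leave-one-out method we use, come from Abbe et al. [1] and, for Laplacians, Deng et al. [4]. The closest result is that of Xie and Zhang [21]. For signal-plus-noise matrices of fixed rank, including adjacency matrices with polynomially growing degrees, they isolate a second-order term and show that its smoothing effect can justify an Edgeworth expansion. We find the law of the corresponding term for the random walk Laplacian, jointly with the exact neighbour counts and with $K$ allowed to grow, and show that it leaves the lattice visible.

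A separate literature reconstructs edges from released embeddings [3, 5, 13]. We are not aware of earlier thresholds for recovering degree from a degree-corrected position. The idea of detecting a hidden unit or denominator in measured data is old, and appears for example in [2, 10].

Section 2 introduces our coordinates and Section 3 the model. Section 4 gives the limit theorem. Section 5 presents the algorithm and the lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Coordinates for the random walk embedding

Let $A$ be the adjacency matrix of a connected graph, $D=\operatorname{diag}(d_1,\dots,d_n)$ its degree matrix and $L=D^{-1}A$. Let $\Lambda$ be the diagonal matrix of the $K$ largest-in-magnitude eigenvalues of $L$, and let $U$ contain corresponding eigenvectors, with $U^\top DU=I$. Put $\hat X=U|\Lambda|^{1/2}$. The embedding of [11] is $\hat X$ without its first, constant column.

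Points are row vectors, a subscript on a matrix selects a row, and $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$.

**Definition 2.1 (Barycentric positions).** Divide the rows of $\hat X$ into $K$ clusters by single linkage, and let $\bar X\in\mathbb R^{K\times K}$ have the cluster means as its rows. The barycentric positions $Y_1,\dots,Y_n$ are the rows of
$$Y=\hat X\Lambda\bar X^{-1}.$$

The value of the constant column cancels, so $Y$ is a function of the $(K-1)$-dimensional embedding and the eigenvalues. No degrees are needed to compute it. Each $Y_i$ has coordinates summing to one. If the construction fails, we set $Y=0$.

Since $\hat X\Lambda=L\hat X$, we have
$$d_iY_i=\sum_jA_{ij}\,\hat X_j\bar X^{-1}.$$
If each neighbour of $i$ lay exactly at its cluster mean, the right-hand side would count the neighbours in each cluster. Our task is to understand the accumulated error.

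## 3 Random graph model

Node $j$ has a community $z_j\in\{1,\dots,K\}$ and a weight $w_j\in(0,1]$. For a symmetric matrix $B$ with entries in $(0,1]$, let $P_{jm}=w_jw_mB_{z_jz_m}$. The matrix $A$ is symmetric with zero diagonal, and its entries $A_{jm}\sim\operatorname{Bernoulli}(P_{jm})$, $j<m$, are independent. All parameters, including $K\ge2$, may depend on $n$.

As in [11], we call $t_j=\sum_mP_{jm}$ the expected degree. Let $n_\ell$ and $W_\ell$ be the size and total weight of community $\ell$. The transition matrix between communities is
$$\Pi_{k\ell}=\frac{B_{k\ell}W_\ell}{\sum_mB_{km}W_m}.$$

We write $c,C$ for positive constants which may change between occurrences, and $\lesssim,\asymp$ for comparisons up to such constants. The norm $\|\cdot\|$ is Euclidean or spectral, and $O_{\mathbb P}$ denotes boundedness in probability. The following assumptions hold throughout, for some sequences $\Delta$ and $\tau$.

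* **(A1)** For all $\ell$ and $j$, we have $n_\ell\asymp n/K$, $\ t_j\asymp w_j\Delta$ and $n_\ell^{-1}\sum_{z_m=\ell}w_m^{-1/2}\le C$.
* **(A2)** $\|\Pi^{-1}\|\le C$, and $\Pi_{k\ell}\ge c/K$ for all $k,\ell$.
* **(A3)** $\min_jt_j\ge\tau\ge(K\log n)^4$, and $K\Delta^2=o(n)$.

These allow individual weights to tend to zero. For an example with growing $K$, take $B_{kk}=4K\Delta/n$ and $B_{k\ell}=\Delta/n$ for $k\neq\ell$. Our results hold along every sequence of admissible parameters, and hence uniformly over them.

One result needs the transition probabilities to avoid arithmetic coincidences. We formalise this as in smoothed analysis [17].

**Definition 3.1 (Generic model).** Fix any $\gamma>0$. A model is generic if, before the graph is drawn, the entries $B_{k\ell}$, $k\le\ell$, are multiplied by independent $\operatorname{Uniform}[1,1+\gamma]$ variables, and every outcome satisfies (A1)–(A3) and $\Pi_{k\ell}\le C/K$ for $k\ne\ell$. Probabilities then include this randomness.

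The last inequality is automatic for fixed $K$. The perturbation changes $\Pi$ by $O(\gamma)$ in norm, so it preserves (A2) when $\gamma$ is small.

## 4 Estimation theory

Fix a node $i$, which may depend on $n$, and write $k=z_i$. Let $N_i\in\mathbb Z^K$ count its neighbours in each community. Define
$$\nu_{i\ell}=\sum_{z_j=\ell}\frac{P_{ij}}{t_j},\qquad \Phi_\ell=\operatorname{diag}(\Pi_\ell)-\Pi_\ell^\top\Pi_\ell,$$
$$\beta_i=\sum_\ell\nu_{i\ell}\,(e_k\Pi^{-1}-e_\ell),\qquad \Sigma_i=\sum_\ell\nu_{i\ell}\,\Pi^{-\top}\Phi_\ell\,\Pi^{-1}.$$
The covariance $\Sigma_i$ is supported on the hyperplane $\mathcal H$ of vectors with coordinate sum zero. We show in the appendix that
$$\|\beta_i\|\lesssim w_i,\qquad \operatorname{tr}\Sigma_i\lesssim w_i,\qquad \lambda_{\min}(\Sigma_i|_{\mathcal H})\gtrsim w_i/K.\tag{1}$$

**Theorem 4.1 (Lattice limit theorem).** *With probability tending to one, the graph is connected and the clusters in Definition 2.1 are the communities. Label them accordingly. On an extended probability space there are independent vectors $N$ and $\Gamma$, where $N$ has independent $\operatorname{Poisson}(t_i\Pi_{k\ell})$ coordinates and $\Gamma\sim\mathcal N(\beta_i,\Sigma_i)$, such that $\mathbb P(N_i=N)\to1$ and*
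$$d_iY_i=N_i+\Gamma+o_{\mathbb P}\big(\tau^{-1/13}\sqrt{w_i}\big).$$

The remainder is measured in Euclidean norm, and we have not optimised the exponent $1/13$.

The theorem identifies three scales. The rational point $N_i/d_i$ fluctuates on the scale $t_i^{-1/2}$, which is what a central limit theorem sees. Given $d_i$, its possible values have spacing $1/d_i$. The Gaussian term blurs these values on the scale $(t_i\Delta)^{-1/2}$, which is never of larger order than their spacing.

In particular, we can find the exact accuracy of the weighted Gaussian model in these coordinates. Call $Y^*$ a *weighted Gaussian approximation* if it is defined jointly with the graph and $Y^*\mid d_i\sim\mathcal N(\mu,S/d_i)$ when $d_i>0$, for some deterministic $\mu,S$ which may depend on $n$.

**Corollary 4.2.** *Suppose $K$ is fixed and $w_i\ge c$. Some weighted Gaussian approximation satisfies $\|Y_i-Y^*\|=O_{\mathbb P}(1/\Delta)$. None satisfies $\|Y_i-Y^*\|=o_{\mathbb P}(1/\Delta)$.*

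By comparison, a central limit theorem gives accuracy $o_{\mathbb P}(\Delta^{-1/2})$.

## 5 Degree recovery under the degree-corrected stochastic block model

### 5.1 The recovery algorithm

Theorem 4.1 suggests looking for a multiple of $Y_i$ which is nearly integral. We leave the node's own community out of the search, since that coordinate can be much noisier than the others when $K$ is large.

> **Algorithm 1** (Degree recovery)
>
> **input** position $y\in\mathbb R^K$, cluster label $k$, radius $r$
>
> 1. Delete the $k$th coordinate of $y$, giving $y_{-k}$.
> 2. Find the smallest integer $\hat h\ge K$ with $\operatorname{dist}(\hat hy_{-k},\mathbb Z^{K-1})\le r$.
> 3. Let $a$ be an integer vector nearest to $\hat hy_{-k}$.
>
> **return** an integer $\hat d$ nearest to $\sum_{\ell\neq k} a_\ell/(1-y_k)$

A heuristic calculation explains the threshold. For expected degree $t$ there are about $t$ candidate multiples, and the radius must be about $\sqrt{t/\Delta}$. A ball of this radius in dimension $K-1$ has volume roughly $\{Ct/(K\Delta)\}^{(K-1)/2}$. The product of these two quantities is of order one when $t\asymp t_*$.

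**Theorem 5.1 (Recovery).** *Define $t_\circ$ in either of the following ways:*

* *$t_\circ=t_*$, if $K\le3$ or the model is generic;*
* *$t_\circ=\Delta^{1/2}$, for any model with fixed $K\ge3$.*

*Suppose $t_i\le t=o(t_\circ)$, and run Algorithm 1 with $r^2=\sqrt{t\,t_\circ}/\Delta$. The following hold simultaneously for all inputs with $\|y-Y_i\|\le(t\Delta)^{-1/2}$.*

*(a) If $t_i=o(\Delta)$, which is automatic for fixed $K$, then $\hat d=d_i$ with probability $1/\zeta(K)+o(1)$.*

*(b) If $K\to\infty$, then $\hat d-d_i=O_{\mathbb P}(1)$.*

Choosing $r$ requires only the order of $\Delta$ and the upper bound $t$. With two communities, the threshold has order $\Delta^{1/3}$ and the success probability is $6/\pi^2$. With three, they are $\Delta^{1/2}$ and about $0.83$. For fixed $K$ the algorithm finds $N_i/d_i$ in lowest terms, so $1/\zeta(K)$ enters as the classical probability that $K$ integers have no common factor [14].

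### 5.2 Lower bounds

We now fix every parameter except $w_i$, which is drawn so that $t_i$ is uniform on $[t_0,t]$. Here $\tau\le t_0\le t/2$, and (A1)–(A3) hold throughout this range.

A *rule* is a measurable function $\phi:\mathbb R^K\to\mathbb R$. It may depend on $t_0$, $t$ and all the fixed parameters. We call it *$\theta$-accurate at precision $\eta$* on the event that
$$|\phi(y)-d_i|\le\theta\quad\text{for every }y\text{ with }\|y-Y_i\|\le\eta.$$

**Theorem 5.2 (Impossibility).** *Let $\eta=\tau^{-1/13}(t\Delta)^{-1/2}$ and fix $\theta\ge0$. For any sequence of rules, the probability of being $\theta$-accurate at precision $\eta$*

*(a) tends to zero if $t/t_*\to\infty$;*

*(b) tends to zero if $K$ is fixed, $t/\Delta^{1/2}\to\infty$, and $\Pi_k$ is within $O(t^{-1/2})$ of a fixed rational vector;*

*(c) is at most $1/\zeta(K)+o(1)$ if $K$ is fixed, $\theta=0$ and $t_0=o(t)$.*

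The perturbation $\eta$ is smaller, by a power of $\tau$, than both the Gaussian blur and the perturbation which Algorithm 1 tolerates. In the proof it serves only to absorb the remainder in Theorem 4.1. What hides the degree is the randomness of the graph itself.

Parts (a) and (c) match the threshold and constant in Theorem 5.1. Part (b) shows that genericity cannot be dropped. For fixed $K\ge4$ and rational $\Pi_k$ the threshold is $\Delta^{1/2}$, and an arbitrarily small fixed random perturbation of $B$ raises its exponent to $(K-1)/(K+1)$.

### 5.3 The role of dimension

The identity
$$\log(t_*/\Delta)=\frac{(K-1)\log K-2\log\Delta}{K+1}$$
turns Theorems 5.1(b) and 5.2(a) into a statement about nodes of typical degree. The right-hand side tends to $+\infty$ in the first case below and to $-\infty$ in the second.

**Corollary 5.3 (Critical dimension).** *Suppose all weights are bounded below by a positive constant, and fix $\alpha>0$.*

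*(a) If $K\log K\ge(2+\alpha)\log\Delta$ and the model is generic, then Algorithm 1, with $t=C\Delta$, has error $O_{\mathbb P}(1)$, uniformly in the choice of node.*

*(b) If $K\log K\le(2-\alpha)\log\Delta$ and $t_i$ is uniform on $[t/2,t]$ with $t\asymp\Delta$, then for every fixed $\theta$, any rule is $\theta$-accurate at precision $\eta$ with probability tending to zero.*

To illustrate (a), split a community into two groups with weights $w$ and $(1+\delta)w$, where $\Delta^{-1/2}\ll\delta\ll1$. The groups have the same degree-corrected latent position, and the weighted Gaussian model gives them asymptotically equal covariances. Yet thresholding $\hat d$ separates them with a vanishing proportion of errors.

## 6 Conclusion

In the sparse block models considered here, the random walk Laplacian removes degree from the estimand, but the estimate keeps it as a denominator. This sets the accuracy of the weighted Gaussian model and leads to sharp thresholds for degree recovery. Degree correction alone should therefore not be relied on to conceal how active a node is.

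Our lower bounds concern a node's own barycentric position at a stated precision. They are not privacy guarantees against an observer who uses other nodes' positions in further ways, or who has unlimited precision. We have not treated dense graphs or rank-deficient block matrices.

## A Proofs of Theorem 4.1 and Corollary 4.2

We use the scalar and matrix Bernstein inequalities [20] and two other standard tools.

* **Efron–Stein inequality.** A function $f$ of independent $\operatorname{Bernoulli}(p_e)$ variables, with values in a Euclidean space, satisfies $\mathbb E\|f-\mathbb Ef\|^2\le\sum_ep_e\mathbb E\|\partial_ef\|^2$. Here $\partial_ef$ is the change in $f$ when variable $e$ moves from zero to one.
* **Yurinskii's coupling** [16, Chapter 10]. Consider a sum of independent centred vectors in $\mathbb R^K$ whose third absolute moments total $b$. For each $\delta>0$, it can be coupled to a centred Gaussian with the same covariance so that their distance exceeds $3\delta$ with probability at most $Cx(1+|\log x|/K)$, where $x=Kb/\delta^3$.

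"With high probability" means with probability tending to one.

### A.1 Preliminaries

By (A1) and Jensen's inequality, $W_\ell\asymp n/K$. The volumes $\mathrm{vol}_\ell=\sum_{z_j=\ell}t_j$ therefore have order $v^2$, where $v=(n\Delta/K)^{1/2}$. Since $\mathrm{vol}_k\Pi_{k\ell}$ is symmetric, $\Pi_{k\ell}\asymp\Pi_{\ell k}$. Thus $\Pi$ has bounded row and column sums, and $\|\Pi\|\lesssim1$. Also,
$$\frac{P_{jm}}{t_j}=\frac{\Pi_{z_jz_m}w_m}{W_{z_m}}\lesssim\frac{Kw_m}n,\qquad \nu_{i\ell}=\frac{w_in_\ell\Pi_{\ell k}}{W_k}\asymp w_i\Pi_{k\ell}.\tag{2}$$

This gives the first two bounds in Eq. (1). For the third, take a column $u\perp\mathbf 1$. Since $\Pi^{-1}\mathbf 1=\mathbf 1$, the variance of the entries of $\Pi^{-1}u$ under $\Pi_\ell$ is at least
$$(c/K)\min_a\|\Pi^{-1}(u-a\mathbf 1)\|^2\gtrsim\|u\|^2/K.$$

Let $T=\operatorname{diag}(t_j)$, and write $|X|=\|T^{1/2}X\|_F$ and $\|H\|_T=\|T^{1/2}HT^{-1/2}\|$. Let $Z$ have rows $e_{z_j}$, and define $K\times n$ averaging matrices by
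$$M_{\ell j}=1\{z_j=\ell\}\,w_j/W_\ell,\qquad \bar M_{\ell j}=1\{z_j=\ell\}/n_\ell.$$
Then $MZ=\bar MZ=I$ and $T^{-1}P=Z\Pi M$. The singular values of $T^{1/2}Z$ have order $v$, and $\|MT^{-1/2}\|\lesssim1/v$. Both $ZM$ and $J=I-ZM$ are orthogonal projections for the inner product defined by $T$.

Put $\varepsilon=(\log n/\tau)^{1/2}$, so that $\sqrt K\varepsilon\le\tau^{-3/8}$, and put $\xi=A-P$. By Bernstein's inequalities, with high probability, for all $j$ and $\ell$,
$$\begin{gathered}|d_j-t_j|\lesssim\sqrt{t_j\log n},\qquad |N_{j\ell}-t_j\Pi_{z_j\ell}|\lesssim\sqrt{t_j\Pi_{z_j\ell}\log n},\\ \sigma_j:=\sum_mA_{jm}/t_m\lesssim1,\qquad \|T^{-1/2}\xi T^{-1/2}\|\lesssim\varepsilon.\end{gathered}\tag{3}$$
For the last bound, the summands and the matrix variance have norm at most $1/\tau$, and the diagonal contributes $O(K/n)$. Note also that $\mathbb E\sigma_j\lesssim w_j$.

Define $H=L-Z\Pi M$ and $G=HZ$, so that $G_j=N_j/d_j-\Pi_{z_j}$. Under Eq. (3), we have $\|H\|_T\lesssim\varepsilon$ and $\|G_j\|\lesssim(\log n/t_j)^{1/2}$.

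### A.2 The leading eigenspace

We use a fixed-point construction in the manner of [18]. For any $H$ with $\|H\|_T\lesssim\varepsilon$, consider
$$E\mapsto JH(Z+E)\{\Pi+MH(Z+E)\}^{-1}$$
on the ball $\|T^{1/2}E\|\le v$. In this norm, its values have size $O(\varepsilon v)$ and its Lipschitz constant is $O(\varepsilon)$. It therefore has a unique fixed point $E$. With $F=Z+E$ and $\hat\Pi=\Pi+MHF$, we obtain
$$E\hat\Pi=JHF,\qquad ME=0,\qquad \|\hat\Pi-\Pi\|\lesssim\varepsilon,\qquad (Z\Pi M+H)F=F\hat\Pi.\tag{4}$$

Apply this to $H=L-Z\Pi M$. The symmetric matrix $D^{-1/2}AD^{-1/2}$ is within $O(\varepsilon)$ of $T^{-1/2}PT^{-1/2}$, whose nonzero eigenvalues are those of $\Pi$. By (A2), these are bounded away from zero, and all but one have modulus at most $1-c$. Weyl's inequality shows that the graph is connected and that exactly $K$ eigenvalues of $L$ exceed $C\varepsilon$ in modulus.

By Eq. (4), the columns of $F$ span the corresponding eigenspace. Hence $\hat X=FR$, where $\hat\Pi R=R\Lambda$. The identity $R^\top F^\top DFR=|\Lambda|$ shows that $R$ has bounded condition number.

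### A.3 Leaving out one node

Fix $i$. Let $L'$ have the same $i$th row as $Z\Pi M$. For $j\ne i$, let its $j$th row be the transition probabilities from $j$ after deleting node $i$, or zero if $j$ is then isolated. Put $H'=L'-Z\Pi M$.

Write $1_i\in\mathbb R^n$ for the indicator of $i$. Under Eq. (3), for $j\ne i$,
$$L_j-L'_j=A_{ij}\frac{1_i-L_j}{d_j-1}=A_{ij}\frac{1_i-L_j'}{d_j}.$$
In the middle expression, the terms in $L_j$ form a matrix of $T$-norm $O(1/\tau)$. The terms in $1_i$ form one of squared $T$-norm $O(d_i/(t_i\tau))$. The $i$th row of $L-L'$ is $H_i$. It follows that $\|H'\|_T\lesssim\varepsilon$.

Let $\Omega_i$ be the event that $\|H'\|_T\le C\varepsilon$ and $|(d_j-A_{ij})/t_j-1|\le C\varepsilon$ for all $j\ne i$. It is implied by Eq. (3) and is independent of $A_i$. On $\Omega_i$, construct $E',F',\hat\Pi'$ from $H'$ as in Eq. (4). Elsewhere set $E'=0$.

Put $\rho=\max_j\|E_j\|$ and $\rho'=\max_j\|E'_j\|$. Since $PE'=0$,
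$$(AE')_i=\sum_{j\ne i}\xi_{ij}E'_j-P_{ii}E_i'.\tag{5}$$
Conditionally on $E'$, Bernstein's inequality bounds the norm of this vector by $C\rho'\sqrt{t_i\log n}$, with probability at least $1-n^{-2}$. Let $\Omega$ be the event that Eq. (3) holds and that this bound holds for every $i$. Then $\mathbb P(\Omega)\to1$, and we work on $\Omega$.

Set $\Theta=E-E'$ and $V=(L-L')F'$. Subtracting the two versions of Eq. (4) gives
$$\Theta\hat\Pi=(I-F'M)(V+H\Theta).\tag{6}$$
Since $\|F'M\|_T\lesssim1$, we have $|\Theta|\lesssim|V|$. The rows of $V$ are
$$V_i=G_i+(AE')_i/d_i,\qquad V_j=A_{ij}(F'_i-F'_j\hat\Pi')/d_j\quad(j\ne i).$$
Thus $|V|\lesssim(1+\rho')\sqrt{\log n}$, and $\max_j\|\Theta_j\|\lesssim\varepsilon(1+\rho')$. In particular, $\rho'\lesssim\rho+\varepsilon$.

Row $i$ of Eq. (4) reads
$$E_i\hat\Pi=G_i+(AE')_i/d_i+(A\Theta)_i/d_i-(\hat\Pi-\Pi)_{z_i},$$
so $\|E_i\|\lesssim\varepsilon(1+\rho)$. Maximising over $i$ gives
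$$\rho,\rho'\lesssim\varepsilon,\qquad |V|,|\Theta|\lesssim\sqrt{\log n}.\tag{7}$$

Since $\hat X_j=(e_{z_j}+E_j)R$ and $R$ is well conditioned, single linkage returns the communities. Consequently $\bar X=(I+\bar ME)R$, and
$$d_iY_i=\{N_i+(AE)_i\}(I+\bar ME)^{-1}.\tag{8}$$
The inverse exists because $\|\bar ME\|\le\sqrt K\rho=o(1)$.

### A.4 The second-order term

Write $X=O_1(a)$ when $\mathbb E(1_\Omega\|X\|)\lesssim a$. Define $\psi_i=0$ and
$$\psi_j=\frac1{t_j}\sum_{m\ne i,j}\xi_{jm}(e_{z_m}-\Pi_{z_j})\Pi^{-1}\quad(j\ne i),\qquad Q_i=\sum_{j\ne i}\xi_{ij}\psi_j.$$
The matrix $\psi$ is independent of $A_i$, and its rows lie in $\mathcal H$. Direct moment calculations give
$$\mathbb E\|\psi_j\|^4\lesssim t_j^{-2},\qquad \mathbb E\|(M\psi)_\ell\|^2\lesssim v^{-2},\qquad \mathbb E\|Q_i\|^2\lesssim w_i.\tag{9}$$
For the middle bound, note that $(M\psi)_\ell=\mathrm{vol}_\ell^{-1}\sum_{z_j=\ell}t_j\psi_j$, in which each edge variable occurs at most twice.

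We claim that, uniformly in $i$,
$$(AE)_i=Q_i+\beta_i+O_1(\tau^{-1/4}\sqrt{w_i}).\tag{10}$$

First consider $(AE')_i$. Since $\sum_mP_{jm}(e_{z_m}-\Pi_{z_j})=0$, on $\Omega_i$ we have
$$\|(H'Z)_j-\psi_j\Pi\|\lesssim\varepsilon\|\psi_j\|+K/n.$$
The equation $E'\hat\Pi'=JH'Z+JH'E'$ gives $|E'|\lesssim|H'Z|$, and then
$$|E'-\psi|\lesssim\varepsilon|\psi|+|ZM\psi|+1.$$
By Eq. (9) and (A3), $\mathbb E(1_{\Omega_i}|E'-\psi|^2)\lesssim\varepsilon^2n+K\lesssim\varepsilon^2n$. Independence from $A_i$ and Eq. (2) now give
$$\mathbb E\Big(1_{\Omega_i}\Big\|\sum_{j\ne i}\xi_{ij}(E'_j-\psi_j)\Big\|^2\Big)\lesssim\frac{Kw_i}n\,\varepsilon^2n.$$
With Eq. (5) and $P_{ii}\lesssim w_i$, this shows that $(AE')_i=Q_i+O_1(\varepsilon\sqrt{Kw_i})$.

Next multiply Eq. (6) by $A_i$. By Eq. (7) and the Cauchy–Schwarz inequality,
$$\|A_iH\Theta\|\lesssim\varepsilon\sqrt{\sigma_i\log n},\qquad \|A_iF'M(V+H\Theta)\|\lesssim t_i\sqrt{\log n}/v\lesssim\varepsilon w_i.$$
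The remaining term is
$$A_iV=\sum_j\frac{A_{ij}}{t_j}(e_k-\Pi_{z_j})+O(\varepsilon\sigma_i).$$
The sum has mean $\beta_i\Pi+O(Kw_i/n)$ and total variance $O(w_i/\tau)$. As $\varepsilon\sqrt{\log n}\le\tau^{-1/4}$, we obtain $(A\Theta)_i=\beta_i+O_1(\tau^{-1/4}\sqrt{w_i})$. This proves Eq. (10).

### A.5 The cluster means

Let $b$ be row $\ell$ of $\bar M-M$. It is supported on community $\ell$, sums to zero, and has entries $O(K/n)$. By Eq. (4),
$$(\bar ME)_\ell\hat\Pi=\sum_mb_mG_m+\sum_mb_m(AE)_m/d_m.\tag{11}$$

By Eq. (10) and the last condition in (A1), the second sum equals
$$\sum_mb_m\beta_m/t_m+\sum_mb_mQ_m/t_m+O_1(\tau^{-1/4}/\Delta).$$
The first term vanishes, because $\beta_m/t_m$ is constant on a community. In the second, the products $\xi_{mj}\xi_{jm'}$ belonging to distinct two-edge paths are orthogonal, and each appears only in $Q_m$ and $Q_{m'}$. Its mean square is therefore at most
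$$2\sum_mb_m^2\,\mathbb E\|Q_m\|^2/t_m^2\lesssim K/(n\tau\Delta).$$

For the first sum in Eq. (11), set $G_m=0$ when $d_m=0$. A sum $X$ of independent Bernoulli variables with mean $\mu$ satisfies $\mathbb Es^X\le e^{-\mu(1-s)}$ for $s\in[0,1]$. Integrating gives
$$\mathbb E\frac1{1+X}\le\frac1\mu,\qquad \mathbb E\frac1{(1+X)(2+X)}\le\frac1{\mu^2}.$$
Now
$$\mathbb EG_m=\sum_{j\ne m}P_{mj}\,\mathbb E\Big(\frac1{1+d_m-A_{mj}}\Big)(e_{z_j}-\Pi_{z_m}),$$
and the expectation in this sum is $\mathbb E(1+d_m)^{-1}+O(P_{mj}/t_m^2)$. The leading terms cancel, apart from the missing term $j=m$. Hence $\|\mathbb EG_m\|\lesssim K/n$.

Changing $A_{mj}$ changes $G_m$ by at most $2/(1+d_m-A_{mj})$. By the Efron–Stein inequality, $\sum_mb_mG_m$ has total variance $O(\sum_mb_m^2/t_m)=O(K/(n\tau))$.

Since $K/n=o(\Delta^{-2})$, these estimates give $(\bar ME)_\ell=O_1(\tau^{-1/4}/\Delta)$ for every $\ell$. Therefore $\bar ME=O_1(1/\Delta)$. As $N_{i\ell}\le2t_i\Pi_{k\ell}$ on $\Omega$, we also have $N_i\bar ME=O_1(\tau^{-1/4}w_i)$. Eqs. (8) and (10) yield
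$$d_iY_i=N_i+\beta_i+Q_i+O_{\mathbb P}(\tau^{-1/4}\sqrt{w_i}).\tag{12}$$

### A.6 Gaussian coupling

Couple $A_{i1},\dots,A_{in}$ to independent $\operatorname{Poisson}(P_{ij})$ variables, independent of $\psi$. They disagree with probability at most $P_{ii}+\sum_jP_{ij}^2\lesssim K\Delta^2/n\to0$. Let $N$ be the vector of their community totals, which have means $\mu_\ell=t_i\Pi_{k\ell}$.

Given $(N,\psi)$, the Poisson neighbours in community $\ell$ are $N_\ell$ independent draws $j_{\ell1},j_{\ell2},\dots$ from the distribution $M_\ell$. With high probability, therefore,
$$Q_i=\sum_\ell\sum_{a\le N_\ell}\{\psi_{j_{\ell a}}-(M\psi)_\ell\}+\sum_\ell(N_\ell-\mu_\ell)(M\psi)_\ell.\tag{13}$$
The last sum has mean square $O(Kw_i/n)$. The double sum has conditional covariance $\hat\Sigma=\sum_\ell N_\ell S_\ell$, where $S_\ell$ is the covariance of one draw, and
$$\sum_\ell\mu_\ell S_\ell=\sum_jP_{ij}\psi_j^\top\psi_j-\sum_\ell\mu_\ell(M\psi)_\ell^\top(M\psi)_\ell.$$

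The last term here is $O_{\mathbb P}(Kw_i/n)$. The first has mean $\Sigma_i+O(w_iK\Delta/n)$. Changing one edge at $j$ changes $\psi_j^\top\psi_j$ by a matrix of mean square Frobenius norm $O(t_j^{-3})$. By the Efron–Stein inequality, the first term has total variance $O(\sum_jP_{ij}^2/t_j^2)=O(Kw_i^2/n)$.

Thus $\sum_\ell\mu_\ell S_\ell=\Sigma_i+O_{\mathbb P}(w_i/\Delta)$. We also have $\max_\ell|N_\ell/\mu_\ell-1|=O_{\mathbb P}(\sqrt K\varepsilon)$. By Eq. (1), as operators on $\mathcal H$,
$$S:=\Sigma_i^{-1/2}\hat\Sigma\Sigma_i^{-1/2}=I+O_{\mathbb P}(\tau^{-3/8}).$$

The conditional third moments in the double sum of Eq. (13) have expected total at most a constant times
$$\sum_jP_{ij}t_j^{-3/2}\lesssim w_i\Delta^{-1/2}\lesssim w_i^{3/2}\tau^{-1/2},$$
by Eq. (2) and (A1). Apply Yurinskii's coupling conditionally on $(N,\psi)$, with $\delta=\tau^{-2/25}\sqrt{w_i}$. Since $K\le\tau^{1/4}$, we have $x=O_{\mathbb P}(\tau^{-1/100})$. With high probability, the double sum is then within $3\delta$ of $\chi S^{1/2}\Sigma_i^{1/2}$, where $\chi$ is conditionally standard Gaussian on $\mathcal H$. In particular, $\chi$ is independent of $N$.

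Replacing $S$ by $I$ changes this vector by $O_{\mathbb P}(\tau^{-3/8}\sqrt{w_i})$. Taking $\Gamma=\beta_i+\chi\Sigma_i^{1/2}$ in Eq. (12) proves Theorem 4.1, since $2/25>1/13$. ∎

### A.7 Proof of Corollary 4.2

Given its total $d$, the vector $N$ is multinomial with probabilities $\Pi_k$. Add independent $\operatorname{Uniform}[-1/2,1/2]$ variables to its first $K-1$ coordinates, and adjust the last to preserve the total. By Stirling's formula and Scheffé's lemma, the resulting law is within $o(1)$ of $\mathcal N(d\Pi_k,d\Phi_k)$ in total variation. Since $N_i=N$ with high probability, a maximal coupling conditional on $d_i$ gives a weighted Gaussian approximation with $\|d_iY^*-N_i\|=O_{\mathbb P}(1)$. Theorem 4.1 gives the first claim.

For the second, Theorem 4.1 and Eq. (1) give
$$|\mathbb E\exp(2\pi\mathrm i\,d_iY_{i1})|=\exp\{-2\pi^2(\Sigma_i)_{11}\}+o(1)\ge c.$$
For a weighted Gaussian approximation with covariance $S/d_i$, the corresponding quantity is at most $\mathbb E\exp(-2\pi^2d_iS_{11})$. Accuracy $o_{\mathbb P}(1/\Delta)$ would therefore force $S_{11}=O(1/\Delta)$, and so $Y_{i1}=\mu_1+O_{\mathbb P}(1/\Delta)$. This is impossible, since $N_{i1}/d_i$ has nondegenerate fluctuations of order $\Delta^{-1/2}$. ∎

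## B Proof of Theorem 5.1

By passing to subsequences, we may assume that $K$ is fixed or tends to infinity. We identify $N_i$ with the Poisson vector $N$, and put
$$d=\sum_\ell N_\ell,\qquad g=\gcd(N_1,\dots,N_K),\qquad x=N_{-k}/d,\qquad f=dy-N.$$
By Theorem 4.1, $\|f\|=O_{\mathbb P}(\sqrt{w_i})$, uniformly over the permitted inputs. Our choice of radius gives $r^2/w_i\to\infty$ and $r^2/K\to0$.

With high probability, $\|f\|\le r$, $d\asymp t_i$, and $N_\ell\asymp t_i\Pi_{k\ell}$ for all $\ell$. The integer $d$ then passes the test in step 2, so $\hat h\le d$. Call $h\in\{1,\dots,d\}$ *resonant* if
$$\operatorname{dist}(hx,\mathbb Z^{K-1})\le2r.$$
Then $\hat h$ is resonant. For fixed $K$, we shall prove that, with high probability,
$$\text{every resonant }h\text{ has }hx\in\mathbb Z^{K-1}.\tag{14}$$

### B.1 The common factor

Let $K$ be fixed. By unimodality of the Poisson distribution, $\mathbb P(q\text{ divides }N_\ell)\le1/q+Ct_i^{-1/2}$. Treating common divisors below and above $\sqrt{t_i}$ separately gives
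$$\mathbb P(g\ge q_0)\le\sum_{q\ge q_0}\frac C{q^2}+\frac C{\sqrt{t_i}}\max_{1\le m\le2t_i}\#\{\text{divisors of }m\}+o(1).$$
The number of divisors of $m$ is $m^{o(1)}$, so $g$ is tight. The coordinates of $N$ are independent and asymptotically uniform modulo each fixed integer. Hence
$$\mathbb P(g=1)\to\prod_{p\text{ prime}}(1-p^{-K})=1/\zeta(K).\tag{15}$$

Under Eq. (14), the resonant integers are the multiples of $d/g$. With high probability $d/g$ is at least $K$, and it passes the test in step 2. Thus $\hat h=d/g$ and $a=N_{-k}/g$. Finally,
$$d(1-y_k)=\sum_{\ell\ne k}N_\ell-f_k,\tag{16}$$
and $1-y_k\ge c$ with high probability, by (A2). The output is therefore $d/g$. So Eq. (14) implies the theorem for fixed $K$.

### B.2 Arbitrary block probabilities

If $K=2$, then $r^2t^2\asymp(t/t_*)^{5/2}\to0$. Since $hx$ is a multiple of $1/d$, Eq. (14) follows.

Now let $K\ge3$ be fixed and $t_\circ\asymp\Delta^{1/2}$. This includes the case $K=3$, $t_\circ=t_*$. Here $r^2t\to0$.

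Suppose $h$ is resonant and $hx_\ell\notin\mathbb Z$ for some $\ell\ne k$. The vector $N^\circ=(N_\ell,N_k,d-N_\ell-N_k)$ has independent Poisson coordinates with means of order $t_i$. The point $hN^\circ/d$ is within $O(r)$ of an integer vector $a^\circ$ which is different from it but has the same coordinate sum. The cross product $a^\circ\times N^\circ$ is thus nonzero and has norm $O(rt_i)$. It follows that $N^\circ$ is orthogonal to a primitive vector $m\in\mathbb Z^3$ with $\|m\|\le Crt_i=o(\sqrt{t_i})$.

Fix $\kappa\ge1$, and restrict $N^\circ$ to the ball of radius $\kappa\sqrt{t_i}$ about its mean. The planar lattice $m^\perp\cap\mathbb Z^3$ has covolume $\|m\|$ and no nonzero vector shorter than one. It therefore has a basis of vectors of length $O(\|m\|)$. The ball contains $O(\kappa^2t_i/\|m\|)$ of its points, each having probability $O(t_i^{-3/2})$.

The ball contains none of these points unless $|m\cdot\mathbb EN^\circ|\le\kappa t_i$. Given two coordinates of $m$, this leaves $O(\kappa)$ choices for the third. So there are $O(\kappa4^j)$ relevant vectors with $2^j\le\|m\|<2^{j+1}$, and the total probability is at most
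$$C\sum_{2^j\le Crt_i}\kappa^3\,2^jt_i^{-1/2}\lesssim\kappa^3r\sqrt{t_i}\to0.$$
Summing over $\ell$ and letting $\kappa\to\infty$ proves Eq. (14).

### B.3 Generic block probabilities

Let $K\ge4$ and $t_\circ=t_*$. The means $w_iB_{k\ell}W_\ell$ are now independent and uniform on intervals of length at least $ct_i/K$. In these estimates $t_i$ may be replaced by its unperturbed value, which has the same order. A Poisson probability integrates to one as a function of its mean, so
$$\max_{m\in\mathbb Z^K}\mathbb P(N=m)\le(CK/t_i)^K.\tag{17}$$

With high probability, $x_\ell\le C_1/K$ for all $\ell\ne k$, for some constant $C_1\ge1$. Set $q_1=d$ if $K$ is fixed, and $q_1=\lceil10C_1d/K\rceil$ otherwise. In both cases $q_1\lesssim t_i/K$ and $N_{-k}\in[1,q_1]^{K-1}$.

For each pair $h\le d$, Dirichlet's approximation theorem supplies coprime integers $b,q$ with
$$1\le q\le q_1,\qquad 0\le b\le q,\qquad u:=qh-bd,\qquad |u|<d/q_1.$$
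For given $d$ and $q$, there are $O(q+K)$ possible values of $h$. Moreover,
$$hx=(bN_{-k}+ux)/q.\tag{18}$$

**Large denominators.** Fix $d$ and $h$. As $m$ ranges over $q$ consecutive integers, the points $hm/d$ modulo one can be matched, within distance $1/q$, to a translate of the grid of spacing $1/q$. Hence
$$\sum_{m=1}^{q_1}\exp\Big\{-\frac K{r^2}\operatorname{dist}(hm/d,\mathbb Z)^2\Big\}\le Cq_1\Big(\frac1q+\frac r{\sqrt K}\Big).$$
The number of vectors $N_{-k}\in[1,q_1]^{K-1}$ making $h$ resonant is at most $e^{4K}$ times the $(K-1)$th power of this bound.

Multiply by Eq. (17), and sum over $h$ and the $O(t_i)$ values of $d$. The probability of a resonant $h$ with $q\ge q_0$ is at most
$$t\Big(\frac{Cr}{\sqrt K}\Big)^{K-1}+\sum_{q\ge q_0}(q+K)\Big(\frac Cq\Big)^{K-1}+o(1).$$
The first term equals $C^{K-1}(t/t_*)^{(K+3)/4}$, which tends to zero. For fixed $K\ge4$, the second tends to zero as $q_0\to\infty$. For $K\to\infty$, it tends to zero for any sufficiently large fixed $q_0$.

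**Small denominators, fixed $K$.** Here $u=0$ and $r\to0$. By Eq. (18), a resonant $h$ with $q<q_0$ has $hx\in\mathbb Z^{K-1}$ for large $n$. This proves Eq. (14).

**Small denominators, growing $K$.** Here $|u|<K$ and $|u|x_\ell\le1/10$. With high probability, for each $2\le q<q_0$, at least $K/4$ coordinates of $N_{-k}$ are not divisible by $q$. By Eq. (18), each corresponding coordinate of $hx$ is at least $0.9/q$ from an integer. Since $r=o(\sqrt K)$, no such $h$ is resonant.

Thus $\hat h$ has $q=1$. The case $b=0$ is excluded because $\hat h\ge K$. So $b=1$, and
$$\hat hy_{-k}=N_{-k}+ux+(\hat h/d)f_{-k}.$$
We can have $a_\ell\ne N_\ell$ only if $|f_\ell|\ge0.4$, and in that case $|a_\ell-N_\ell|\le|f_\ell|+0.6\le7f_\ell^2$. Eq. (16) and the bound $1-y_k\geq c$ remain valid, and give
$$\frac{\sum_{\ell\neq k} a_\ell}{1-y_k}=d+O(\|f\|+\|f\|^2)=d+O_{\mathbb P}(\sqrt{w_i}).$$
This proves (b). It also proves (a), since $1/\zeta(K)\to1$. ∎

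## C Proof of Theorem 5.2

Apply Theorem 4.1 conditionally on $w_i$, and put $d=\sum_\ell N_\ell$ and $Y^*=(N+\Gamma)/d$. Since $t/t_i$ is tight, $\|Y^*-Y_i\|=o_{\mathbb P}(\eta)$. It suffices to bound
$$\mathbb P(|\phi(Y^*)-d|\le\theta).$$

Let $p$ be the value of $\Pi_k$ when $t_i=t$. As $w_i$ varies, the entries of $\Pi$ change by factors $1+O(K/n)$. For every integer $m\geq0$,
$$\mathbb P(d=m)=\frac1{t-t_0}\int_{t_0}^t\frac{e^{-s}s^m}{m!}\,ds\le\frac1{t-t_0}\le\frac2t.\tag{19}$$

**Part (a).** Restrict to the event
$$t_i\ge t/\kappa,\qquad t/\kappa\le d\le2t,\qquad \|\Gamma\|\le\kappa,\qquad \|Y^*-p\|\le\kappa/\sqrt t.$$
For large $\kappa$ and $n$, its probability is arbitrarily close to one, uniformly in $K$. Constants below may depend on $\kappa$.

On this event we bound the joint density of $(d,Y^*)$, with respect to counting measure and Lebesgue measure on $p+\mathcal H$. Besides Eq. (19), there are four factors.

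1. Given $d$ and $t_i$, each value of $N$ has probability at most $e\sqrt d\prod_\ell(d\Pi_{k\ell})^{-1/2}\le C^K(K/t)^{(K-1)/2}$. This follows by writing the multinomial as independent Poisson variables conditioned on their sum.
2. For each $y$, at most $e^{\kappa^2}3^K$ integer vectors $N$ satisfy $\|dy-N\|\le\kappa$, because $\sum_{m\in\mathbb Z}e^{-(m-s)^2}\le3$ for every real $s$.
3. By Eq. (1), the density of $\Gamma$ is at most $(CK\Delta/t)^{(K-1)/2}$.
4. The change of variables from $\Gamma$ to $Y^*$ contributes $d^{K-1}\le(2t)^{K-1}$.

The ball containing $Y^*$ has volume at most $\{C/(Kt)\}^{(K-1)/2}$. At each of its points, at most $2\theta+1$ integers lie within $\theta$ of the value of $\phi$. Multiplying these bounds, the probability of success on our event is at most
$$(2\theta+1)\frac{C^K}t\Big(\frac{K\Delta}t\Big)^{(K-1)/2}=(2\theta+1)\,C^K\Big(\frac{t_*}t\Big)^{(K+1)/2}\to0.$$
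Letting $\kappa\to\infty$ proves (a).

**A reduction for fixed $K$.** Let $\beta^\circ$ and $\Sigma^\circ$ be the values of $\beta_i/t_i$ and $\Sigma_i/t_i$ when $t_i=t$. By Eq. (1), $\|\beta^\circ\|\lesssim1/\Delta$, and the eigenvalues of $\Sigma^\circ$ on $\mathcal H$ have order $1/\Delta$. Over the range of $w_i$, both ratios vary by $O(1/(n\Delta))$. Also $d/t_i\to1$ in probability.

At a cost of $o(1)$ in total variation, we may therefore give $N$ the means $t_ip$, and give $\Gamma$ the conditional law $\mathcal N(d\beta^\circ,d\Sigma^\circ)$. That is,
$$Y^*=N/d+\beta^\circ+\chi,\qquad \chi\mid N\sim\mathcal N(0,\Sigma^\circ/d).\tag{20}$$

**Part (b).** Write the rational vector as $a/b$, where $a$ is an integer vector with coordinate sum $b\geq1$. The laws of $N$ and $N+a$ differ by $o(1)$ in total variation. Replacing $N$ by $N+a$ in Eq. (20) multiplies the conditional covariance by $1+o_{\mathbb P}(1)$, and moves the conditional mean by
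$$\frac{a-bN/d}{d+b}=O_{\mathbb P}(t^{-3/2})=o_{\mathbb P}\big((t\Delta)^{-1/2}\big).$$
This is negligible compared with the standard deviation in every direction of $\mathcal H$. So the laws of $(d,Y^*)$ and $(d+b,Y^*)$ differ by $o(1)$. For every fixed $j$, it follows that
$$\mathbb P(|\phi(Y^*)-d-jb|\le\theta)=\mathbb P(|\phi(Y^*)-d|\le\theta)+o(1).$$
Values of $j$ spaced more than $2\theta$ apart give arbitrarily many disjoint events on the left. Hence the right-hand side tends to zero.

**Part (c).** Let $g=\gcd(N_1,\dots,N_K)$, $N'=N/g$ and $d'=d/g$. Reveal both $N'$ and $\chi$ to the rule. These determine $Y^*$, and finding $d$ is now equivalent to finding $g$. Let $f(g,N',\chi)$ denote the joint density.

Restrict to $g\le\kappa$, $\ t/\kappa\le d\le(1-1/\kappa)t$ and $\min_\ell N_\ell\ge d/\kappa$. By Section B.1, the excluded probability is arbitrarily small for large $\kappa$ and $n$. On this set we compare $f(g,N',\chi)$ with $f(1,N',\chi)$, factor by factor.

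* Since $t_0=o(t)$, the integral in Eq. (19) tends to one uniformly at $m=d'$. The probabilities of the totals $gd'$ and $d'$ thus have ratio at most $1+o(1)$.
* By Stirling's formula, the multinomial probabilities of $gN'$ and $N'$ have ratio
$$(1+o(1))\,g^{-(K-1)/2}\exp\{-(g-1)d'\operatorname{KL}(N'/d'\,\|\,p)\}\le(1+o(1))\,g^{-(K-1)/2},$$
where $\operatorname{KL}$ is the Kullback–Leibler divergence.
* The two Gaussian densities of $\chi$ have ratio at most $g^{(K-1)/2}$.

The powers of $g$ cancel, so $f(g,N',\chi)\le(1+o(1))f(1,N',\chi)$ uniformly on this set. A rule selects at most one value of $g$ for each $(N',\chi)$. Its probability of success on the set is therefore at most
$$(1+o(1))\sum_{N'}\int f(1,N',\chi)\,d\chi=(1+o(1))\,\mathbb P(g=1).$$
Applying Eq. (15) and letting $\kappa\to\infty$ completes the proof. ∎
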